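# STRONG P TENSORS OF EVEN ORDER AT LEAST FOUR ARE RARER THAN POSITIVE DEFINITE TENSORS IN HIGH DIMENSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu and Wang extended a potential reduction method for tensor complementarity problems to strong $P$ tensors, and showed that this class neither contains nor is contained in the class of positive definite tensors. We ask how large these classes are. We fix an even order $m\ge4$, let the dimension $n$ grow, and measure each class by its solid angle. The positive definite tensors have solid angle $\exp(-(c_m+o(1))n^{m/2+1})$, with an explicit constant $c_m$. The strong $P$ tensors are rarer by a factor exponential in $n^{m/2+1}$, which reverses the situation for matrices. The strictly positive definite tensors are rarer again by such a factor. For strong $P$ tensors, our upper and lower bounds on the constant in the exponent agree asymptotically as the order grows.

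## 1. Introduction

Given a real tensor $\mathcal A$ of order $m$ and dimension $n$ and a vector $q$, the tensor complementarity problem (TCP) asks for $x\ge0$ such that $\mathcal Ax^{m-1}+q\ge0$ and $x^\top(\mathcal Ax^{m-1}+q)=0$. Che, Qi and Wei [8] showed that the solution set is nonempty and compact if $\mathcal A$ is positive definite. Bai, Huang and Wang [2] showed that the solution is unique if $\mathcal A$ is a strong $P$ tensor. The strictly positive definite tensors of Wang, Huang and Qi [17] belong to both classes. We denote these three classes by $\mathrm{PD}$, $\mathrm{SP}$ and $\mathrm{SPD}$, respectively.

Zhang, Chen and Zhao [18] proposed a potential reduction method for the TCP with a diagonalizable positive definite tensor. Liu and Wang [13] observed that such tensors lie in $\mathrm{SPD}$, and weakened the convergence condition to $\mathcal A\in\mathrm{SP}$. Their Figure 1 shows $\mathrm{SP}$ and $\mathrm{PD}$ as overlapping regions. It is natural to ask what this figure looks like when drawn to scale. How much is gained by passing from $\mathrm{SPD}$ to $\mathrm{SP}$, and how much of $\mathrm{PD}$ does the new condition cover? We measure a cone by its solid angle $\gamma$, that is, by the probability that it contains a tensor with independent standard normal entries.

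For $m=2$ we have $\mathrm{SPD}=\mathrm{PD}\subset\mathrm{SP}$, and Dean and Majumdar [10] found that $\ln\gamma(\mathrm{PD})\sim-\frac{\ln3}{4}n^2$. For higher orders, Blekherman [3, 4] estimated the volume radii of sections of the cones of nonnegative and convex forms up to constant factors; see [12] for related matrix cones. Such estimates leave an error of order $n^m$ in the logarithm of the volume, which exceeds the quantities studied here. The best earlier bound on $\gamma(\mathrm{PD})$ known to us has the form $\exp(-cn^2)$. It follows from the lower tail estimate of Huang and Sellke [11] for spherical spin glasses. We know of no earlier estimate of the solid angle of $\mathrm{SP}$.

Fix an even $m\ge4$ and put
$$V_n:=\frac{n^{m/2+1}}{2\,(m-1)!!}.$$
Let $E_m$ be the explicit constant in Theorem 2.4. We prove that, as $n\to\infty$,
$$\ln\gamma(\mathrm{PD})=-(E_m^2+o(1))V_n,\qquad \ln\gamma(\mathrm{SP})\le-\big((m-1)E_{m-2}^2-o(1)\big)V_n .$$
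We also prove that $-\ln\gamma(\mathrm{SP})$ and $-\ln\gamma(\mathrm{SPD})$ have order $V_n$, and that for some $c=c(m)>0$ and all large $n$,
$$\gamma(\mathrm{SPD})\le e^{-cV_n}\gamma(\mathrm{SP}\cap\mathrm{PD}),\qquad \gamma(\mathrm{SP})\le e^{-cV_n}\gamma(\mathrm{PD}).$$
The exact constant for $\mathrm{SP}$ is not determined for fixed $m$, but we find its asymptotic behavior as $m\to\infty$.

The formula for $\mathrm{PD}$ says that the cheapest way to make a random form positive is to raise it by a constant on the sphere. This mechanism is known for the lattice free field as entropic repulsion [5]. To show that nothing cheaper exists, we prove that near-optimal points of the form can be spread very evenly over the sphere (Lemma 3.1). The interpolation and the Hermite expansion in that lemma come from Chatterjee's work on disorder chaos [7]. The new step is to alternate them, which gives the sharp overlap asymptotics at every correlation below one. Subag [16] obtained related information on critical points by a different method. The use of a short subgradient to bound a lower tail is standard; see also [15].

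Section 2 collects definitions and known results. Section 3 contains the theorems and their proofs. Section 4 lists the constants for small orders, and Section 5 concludes.

## 2. Preliminaries

Throughout, $m\ge4$ is even and fixed unless stated otherwise. The letter $C$ denotes positive constants depending only on $m$. An event holds *with high probability* if its probability tends to one as $n\to\infty$.

We write $[n]=\{1,\dots,n\}$, $\mathbb S$ for the unit sphere of $\mathbb R^n$, and $\mathbb R^{[m,n]}$ for the space of real tensors of order $m$ and dimension $n$. Vectors, matrices and tensors carry the entrywise inner product $\langle\cdot,\cdot\rangle$ and its norm $\|\cdot\|$. The standard Gaussian measure is $\gamma$, and $\mathcal G=(g_{i_1\cdots i_m})$ is a random tensor with law $\gamma$. For $0<\delta\le1$, the sphere $\mathbb S$ has a $\delta$-net with at most $(3/\delta)^n$ points.

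For $\mathcal A\in\mathbb R^{[m,n]}$, let
$$(\mathcal Ax^{m-1})_i=\sum_{i_2,\dots,i_m}a_{ii_2\cdots i_m}x_{i_2}\cdots x_{i_m},\qquad \mathcal Ax^m=x^\top\mathcal Ax^{m-1}.$$
Let $J_{\mathcal A}(x)$ be the Jacobian matrix of $\mathcal Ax^{m-1}$. Then
$$u^\top J_{\mathcal A}(x)h=\langle\mathcal A,u\otimes w(x,h)\rangle,$$
where $w(x,h)$ is the sum of the $m-1$ tensor products with one factor $h$ and $m-2$ factors $x$.

**Definition 2.1.** A tensor $\mathcal A$ is

(i) *positive definite* if $\mathcal Ax^m>0$ whenever $x\ne0$;

(ii) *strictly positive definite* [17] if $(x-y)^\top(\mathcal Ax^{m-1}-\mathcal Ay^{m-1})>0$ whenever $x\neq y$;

(iii) a *strong $P$ tensor* [2] if $\max_i(x_i-y_i)(\mathcal Ax^{m-1}-\mathcal Ay^{m-1})_i>0$ whenever $x\ne y$.

These classes are semialgebraic, hence measurable. Diagonalizable tensors are symmetric and form a null set. We therefore use $\mathrm{SPD}$ as the benchmark for the condition of [18].

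A matrix is a $P$ matrix ($P_0$ matrix) if its principal minors are positive (nonnegative). The real eigenvalues of a $P_0$ matrix are nonnegative. A matrix $J$ fails to be a $P$ matrix exactly when some $h\in\mathbb S$ satisfies $h_i(Jh)_i\le0$ for all $i$; see [9].

**Lemma 2.2.** *(i) If $\mathcal A\in\mathrm{SPD}$, then $h^\top J_{\mathcal A}(x)h\ge0$ for all $x,h\in\mathbb S$. If this inequality is always strict, then $\mathcal A\in\mathrm{SPD}$.*

*(ii) If $\mathcal A\in\mathrm{SP}$, then every $J_{\mathcal A}(x)$ is a $P_0$ matrix. If $J_{\mathcal A}(x)$ is a $P$ matrix for all $x\in\mathbb S$, then $\mathcal A\in\mathrm{SP}$.*

**Proof.** Part (i) follows by differentiating and integrating along segments.

For (ii), recall from [14] that a $C^1$ map $F$ on $\mathbb R^n$ has $P_0$ Jacobians everywhere if and only if, for all $x\ne y$, some $i$ satisfies $x_i\ne y_i$ and $(x_i-y_i)(F_i(x)-F_i(y))\ge0$. This gives the first assertion. Under the second hypothesis, compactness and homogeneity show that the map with components $(\mathcal Ax^{m-1})_i-\varepsilon x_i^{m-1}$ has $P_0$ Jacobians for some $\varepsilon>0$. Since $t^{m-1}$ is strictly increasing, $\mathcal A\in\mathrm{SP}$. $\square$

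Let $\mathcal U$ be the symmetric tensor with $\mathcal Ux^m=\|x\|^m$. For $x\in\mathbb S$ we have $J_{\mathcal U}(x)=I+(m-2)xx^\top$. An orthogonally invariant tensor that is symmetric in its last $m-1$ indices is a multiple of $\mathcal U$, because its associated map is a multiple of $\|x\|^{m-2}x$. In particular, $\mathbb E\,x^{\otimes m}=\mathcal U/\|\mathcal U\|^2$ for uniform $x\in\mathbb S$. Taking squared norms gives
$$\|\mathcal U\|^{-2}=\mathbb E\,x_1^m=\frac{(m-1)!!}{n(n+2)\cdots(n+m-2)},\qquad\text{so}\qquad \frac n2\|\mathcal U\|^2=(1+o(1))V_n. \tag{1}$$

We use the following standard Gaussian facts.

**Theorem 2.3.** *Let $G$ be a standard Gaussian vector in a Euclidean space, and let $K$ be a Borel set.*

*(i) If $r>0$ and $\operatorname{dist}(G,K)\ge r$ with probability at least $1/2$, then $\gamma(K)\le e^{-r^2/2}$.*

*(ii) If $b$ is fixed and $G+b\in K$ with probability at least $1/2$, then $\gamma(K)\ge\frac14e^{-\|b\|^2/2-\|b\|}$.*

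*(iii) An $L$-Lipschitz function of $G$ has variance at most $L^2$.*

Parts (i) and (iii) follow from the isoperimetric and Poincaré inequalities [6]. Part (ii) follows from the identity $\gamma(K)=e^{-\|b\|^2/2}\,\mathbb E[\mathbf 1_{G+b\in K}\,e^{-\langle G,b\rangle}]$ and the bound $\mathbb P(\langle G,b\rangle>\|b\|)\le1/4$.

Let $\|\mathcal A\|_{\rm sp}$ be the maximum of $\langle\mathcal A,u^1\otimes\cdots\otimes u^m\rangle$ over $u^1,\dots,u^m\in\mathbb S$. The Sudakov–Fernique inequality gives $\mathbb E\|\mathcal G\|_{\rm sp}\le m\sqrt n$.

**Theorem 2.4.** [1] *Let $a=2\sqrt{(m-1)/m}$, and let $E_m$ be the unique root $E>a$ of*
$$\frac{m-2}{4(m-1)}E^2+\frac2{a^2}\int_a^E\sqrt{t^2-a^2}\,dt=\frac12\ln(m-1).$$
*Then $n^{-1/2}\max_{x\in\mathbb S}\mathcal Gx^m\to E_m$ in probability.*

By Theorem 2.3(iii), the means converge as well. For order two the corresponding limit is $E_2:=\sqrt2$. Since $\ln(m-1)<m-2$ and $a\ge\sqrt3$, we have
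$$E_m^2<2(m-1)\le(m-1)E_{m-2}^2. \tag{2}$$

## 3. Main results

We first treat the convex cones $\mathrm{PD}$ and $\mathrm{SPD}$. We then bound $\gamma(\mathrm{SP})$ from both sides and compare the three classes.

### 3.1. Positive definite and strictly positive definite tensors

For $z=(x,h)\in\mathbb S\times\mathbb S$, define
$$T_1(z)=x^{\otimes m},\qquad T_2(z)=\frac{h\otimes w(x,h)}{1+(m-2)(x^\top h)^2}.$$
Let $T$ be either map. It commutes with orthogonal transformations, its values are symmetric in the last $m-1$ indices, and $z\mapsto\langle\mathcal A,T(z)\rangle$ is $C\|\mathcal A\|_{\rm sp}$-Lipschitz. Moreover,
$$\langle\mathcal U,T(z)\rangle=1,\qquad |\langle T(z),T(z')\rangle|\le m^2\rho^m, \tag{3}$$
where $\rho=\max\{|x^\top x'|,|x^\top h'|,|h^\top x'|,|h^\top h'|\}$.

Let $\nu$ be the uniform probability measure on $\mathbb S\times\mathbb S$. For $\beta>0$, define the probability measure
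$$d\mu_{\mathcal G}(z)=Z^{-1}\exp\big(\beta\sqrt n\,\langle\mathcal G,T(z)\rangle\big)\,d\nu(z).$$
Let $\mathcal G'=s\mathcal G+\sqrt{1-s^2}\,\widetilde{\mathcal G}$, where $\widetilde{\mathcal G}$ is an independent copy of $\mathcal G$ and $0\le s\le1$. Given these tensors, draw $z$ from $\mu_{\mathcal G}$ and $z'$ from $\mu_{\mathcal G'}$ independently. Put $R=\langle T(z),T(z')\rangle$, and let $\mathbb E_s$ be the expectation over all this randomness.

**Lemma 3.1.** *For fixed $\beta>0$ and $0\le s<1$,*
$$\mathbb E_sR=\|\mathcal U\|^{-2}+O(n^{1-m})=(1+o(1))\|\mathcal U\|^{-2}.$$

**Proof.** For integers $k\ge1$, put $b_k(s)=\mathbb E_s|R|^k\le m^{2k}$. Implied constants may depend on everything except $n$.

*Step 1: independent tensors.* At $s=0$, the points $z,z'$ are independent and have orthogonally invariant laws. By (3), $\mathbb E_0T(z)=\mathcal U/\|\mathcal U\|^2$, and so $\mathbb E_0R=\|\mathcal U\|^{-2}$.

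Each inner product in $\rho$ is distributed as one coordinate of a uniform unit vector. Its even moments are at most those of $N(0,1/n)$. Hence
$$\mathbb E_0\rho^{j}=O(n^{-j/2}),\qquad \mathbb E_0e^{n\rho^2/4}\le4\sqrt2,\qquad b_k(0)=O(n^{-mk/2}). \tag{4}$$

*Step 2: interpolation.* For a smooth function $\Psi$ with bounded derivatives, Gaussian integration by parts gives
$$\frac d{ds}\mathbb E\Psi(\mathcal G,\mathcal G')=\sum_\iota\mathbb E\frac{\partial^2\Psi}{\partial g_\iota\,\partial g'_\iota},$$
where $\iota$ runs over the entries. Take conditionally independent samples $z^1,z^2$ from $\mu_{\mathcal G}$ and $z'^1,z'^2$ from $\mu_{\mathcal G'}$, and put $R_{ij}=\langle T(z^i),T(z'^j)\rangle$. For continuous $\varphi$, the formula yields
$$\frac d{ds}\mathbb E_s\varphi(R)=\beta^2n\,\mathbb E_s\big[\varphi(R_{11})(R_{11}-R_{12}-R_{21}+R_{22})\big].$$
Every $R_{ij}$ has the law of $R$. Thus Hölder's inequality gives
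$$|b_k'(s)|\le4\beta^2n\,b_{k+1}(s),\qquad \Big|\frac d{ds}\mathbb E_sR\Big|\le4\beta^2n\,b_2(s). \tag{5}$$
Integrating the first inequality $l$ times, we get
$$b_k(s)\le\sum_{j=0}^{l-1}\frac{(4\beta^2ns)^j}{j!}b_{k+j}(0)+\frac{(4\beta^2ns)^l}{l!}\sup_{r\le s}b_{k+l}(r). \tag{6}$$

Call $s\in(0,1)$ *admissible* if $\sup_{r\le s}b_k(r)=O(n^{-mk/2})$ for every $k$. Letting $l\to\infty$ in (6) with $n$ fixed, and using (3), we find
$$b_k(s)\le m^{2k}\,\mathbb E_0\big[\rho^{mk}\exp(4\beta^2m^2ns\rho^2)\big].$$
By (4) and the Cauchy–Schwarz inequality, $s$ is admissible whenever $32\beta^2m^2s\le1$.

*Step 3: if $s$ is admissible, so is $s^{2/3}$.* Put $M_k(\mathcal G)=\int T^{\otimes k}d\mu_{\mathcal G}$. For even $k$ we have $b_k(r)=\mathbb E_r\langle M_k(\mathcal G),M_k(\mathcal G')\rangle$. Expanding $M_k$ in Hermite polynomials gives $b_k(r)=\sum_jc_jr^j$ with all $c_j\ge0$. Hölder's inequality then shows that
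$$b_k(r^{2/3})\le b_k(r)^{2/3}b_k(1)^{1/3}.$$
Therefore $\sup_{r\le s^{2/3}}b_k(r)=O(n^{-mk/3})$ for even $k$. By Jensen's inequality, the same holds for odd $k$.

Now apply (6) at any point of $[0,s^{2/3}]$, with $l=2mk$. By (4), each term of the sum is $O(n^{j-m(k+j)/2})=O(n^{-mk/2})$. Because $m\ge4$, the remainder is
$$O(n^{l-m(k+l)/3})=O(n^{-l/3})=O(n^{-mk/2}).$$
Hence $s^{2/3}$ is admissible.

Finitely many applications of Step 3 show that any given $s<1$ is admissible. The second inequality in (5) now gives $\mathbb E_sR-\mathbb E_0R=O(n^{1-m})$. By (1), this is $o(\|\mathcal U\|^{-2})$. $\square$

**Theorem 3.2.** *Let $T\in\{T_1,T_2\}$ and $\ell_n=n^{-1/2}\,\mathbb E\max_z\langle\mathcal G,T(z)\rangle$. For every fixed $u<\liminf_n\ell_n$,*
$$\ln\gamma\big\{\mathcal A:\ \min_z\langle\mathcal A,T(z)\rangle\ge-u\sqrt n\big\}=-\big((\ell_n-u)^2+o(1)\big)V_n .$$
*The same holds if the inequality defining the set is strict.*

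**Proof.** Denote the set by $K$, and put $H=\max_z\langle\mathcal G,T(z)\rangle$. We have $0\le\ell_n\le C$. By Theorem 2.3(iii), $H/\sqrt n-\ell_n\to0$ in probability. Fix a small $\eta>0$.

By (3) and the symmetry of $\mathcal G$ under a change of sign, the tensor $\mathcal G+(\ell_n-u+\eta)\sqrt n\,\mathcal U$ satisfies the strict inequality with high probability. Theorem 2.3(ii) and (1) give the lower bound as $\eta\to0$.

For the upper bound, note that the relative entropy of $\mu_{\mathcal G}$ with respect to $\nu$ is nonnegative. This means that $\beta\sqrt n\langle\mathcal G,M_1(\mathcal G)\rangle\ge\ln Z$. The pairs whose two components lie within $\delta$ of those of a maximizer have $\nu$-measure at least $(\delta/3)^{2n}$. Hence
$$\langle\mathcal G,M_1(\mathcal G)\rangle\ge H-C\delta\|\mathcal G\|_{\rm sp}-2\beta^{-1}\sqrt n\ln(3/\delta). \tag{7}$$
Define
$$\mathcal Y=\mathbb E\big[M_1(\sqrt s\,\mathcal G+\sqrt{1-s}\,\widetilde{\mathcal G})\ \big|\ \mathcal G\big].$$
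This tensor is an average of values of $T$, and
$$\mathbb E\langle\mathcal G,\mathcal Y\rangle=\sqrt s\,\mathbb E\langle\mathcal G,M_1(\mathcal G)\rangle,\qquad \mathbb E\|\mathcal Y\|^2=\mathbb E_sR .$$
By (7), we can fix $\delta$, then $\beta$, then $s<1$, so that $\mathbb E\langle\mathcal G,\mathcal Y\rangle\ge(\ell_n-\eta)\sqrt n$ for all $n$.

The variable $H-\langle\mathcal G,\mathcal Y\rangle$ is nonnegative and has mean at most $\eta\sqrt n$. The variable $\|\mathcal U\|^2\|\mathcal Y\|^2-1$ is nonnegative, since $\langle\mathcal U,\mathcal Y\rangle=1$, and has mean $o(1)$ by Lemma 3.1. By Markov's inequality, for large $n$ the bounds
$$\langle\mathcal G,\mathcal Y\rangle\ge(\ell_n-5\eta)\sqrt n,\qquad \|\mathcal Y\|\le(1+\eta)/\|\mathcal U\|$$
hold together with probability at least $1/2$. Every $\mathcal A\in-K$ satisfies $\langle\mathcal A,\mathcal Y\rangle\le u\sqrt n$. So, on this event,
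$$\operatorname{dist}(\mathcal G,-K)\ge\frac{\ell_n-u-5\eta}{1+\eta}\sqrt n\,\|\mathcal U\|.$$
Since $\gamma(-K)=\gamma(K)$, Theorem 2.3(i) and (1) finish the proof as $\eta\to0$. $\square$

From now on, write $\lambda_n$ for the value of $\ell_n$ belonging to $T_2$. On the hyperplane $x_i=0$, the form $J_{\mathcal G}(x)_{ii}/\sqrt{m-1}$ is given by a standard Gaussian tensor of order $m-2$ and dimension $n-1$. Taking $h$ to be the $i$-th coordinate vector and using (2), we obtain
$$\liminf_n\lambda_n\ge\sqrt{m-1}\,E_{m-2}>E_m,\qquad \lambda_n\le C. \tag{8}$$
Theorem 3.2 with $u=0$, Lemma 2.2(i) and Theorem 2.4 give the following result.

**Corollary 3.3.** *For every fixed even $m\ge4$,*
$$\ln\gamma(\mathrm{PD})=-(E_m^2+o(1))V_n,\qquad \ln\gamma(\mathrm{SPD})=-(\lambda_n^2+o(1))V_n .$$

**Remark 1.** For $T=T_1$, Theorem 3.2 gives the lower tail of the ground state energy of the pure spherical $m$-spin model. For even $m\ge4$, the speed is $n^{m/2+1}$ and the rate at level $u<E_m$ is $(E_m-u)^2/(2(m-1)!!)$.

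### 3.2. An upper bound for strong $P$ tensors

For $m\ge6$, the diagonal entries of the Jacobian will suffice. For $m=4$, the same argument combined with [10] gives only the exponent $\frac{\ln3}4n^3$, which is smaller than the exponent for $\mathrm{PD}$. In that case we need larger principal submatrices.

**Lemma 3.4.** *For every $\varepsilon\in(0,1)$ there is an integer $L$ with the following property. Let $Q_{ij}$, $i,j\in[L]$, be independent standard Gaussian elements of the space of symmetric $N\times N$ matrices. For large $N$, the probability that $(x^\top Q_{ij}x)_{i,j\in[L]}$ is a $P_0$ matrix for all $x\in\mathbb R^N$ is at most $e^{-(1-\varepsilon)LN^2}$.*

**Proof.** We begin with a matrix inequality. If a $k\times k$ $P_0$ matrix $J$ has all off-diagonal entries at most $-b<0$, then
$$\operatorname{tr}J\ge k(k-1)b. \tag{9}$$
Indeed, by the Perron–Frobenius theorem $J$ has a positive eigenvector $y$, and its eigenvalue is nonnegative. Thus $J_{ii}\ge b\sum_{j\ne i}y_j/y_i$. Summing over $i$ and using $t+t^{-1}\ge2$ gives (9).

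*Choice of parameters.* Fix a large integer $k$ and a small $\eta>0$, and put $\kappa=\sqrt{k(k-1)}$. By the semicircle law, there is $\delta>0$ such that, with high probability, the $r=\lceil\delta N\rceil$ smallest eigenvalues of $Q_{11}$ are at most $-(\sqrt2-\eta)\sqrt N$. Choose a prime
$$p>\max\{k,\ 4/(\eta\delta),\ 2k\kappa^2/(\eta^3\delta)\}.$$
Let $L=kp$, and identify $[L]$ with $[k]\times\mathbb Z_p$. The $p^2$ sets $\{(t,a+bt):t\in[k]\}$, with $a,b\in\mathbb Z_p$, will be called *lines*. Every point lies on $p$ lines, and two distinct points lie on at most one common line. Below, $O(1)$ terms may depend on these parameters but not on $N$.

*Typical properties of $Q$.* For a line $S$, put $W_S=\kappa^{-1}\sum_{i\ne j\in S}Q_{ij}$. These matrices are independent and standard Gaussian. Let $D_S$ be $1/r$ times the orthogonal projection onto the eigenvectors for the $r$ smallest eigenvalues of $W_S$. Then $\operatorname{tr}D_S=1$, $\|D_S\|^2=1/r$ and $\mathbb ED_S=I/N$. Put $\bar D_i=\sum_{S\ni i}D_S$.

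For distinct $i,j\in S$, the matrices $Q_{ii}$ and $Q_{ij}-W_S/\kappa$ are independent of $W_S$. Their inner products with $D_S$ are centered and have variance at most $1/r$. So, with high probability, all $\|Q_{ij}\|\le N$ and
$$|\langle Q_{ii},D_S\rangle|\le1,\qquad \langle Q_{ij},D_S\rangle\le1-(\sqrt2-\eta)\sqrt N/\kappa\qquad(i\ne j\in S) \tag{10}$$
for every line $S$.

Also $\|\bar D_i\|^2=p^2/N+\|\bar D_i-pI/N\|^2$, and the last term has mean at most $p/r$. By Markov's inequality, with probability at least $3/4$,
$$\sum_i\|\bar D_i\|^2\le L\Big(\frac{p^2}N+\frac{4p}r\Big)\le(1+\eta)\frac{Lp^2}N. \tag{11}$$

*The distance estimate.* Fix $Q$ with all these properties. Suppose that $A=Q+B$ has the $P_0$ property in the statement. By Theorem 2.3(i), it suffices to prove
$$\|B\|^2:=\sum_{i,j}\|B_{ij}\|^2\ge2(1-\varepsilon)LN^2 .$$
We may therefore assume that $\|B\|^2\le2LN^2$.

Call $S$ *bad* if $\|B_{ij}\|>\eta\sqrt\delta\,N/\kappa$ for some distinct $i,j\in S$. There are at most $2L\kappa^2/(\eta^2\delta)\le\eta p^2$ bad lines. Each $A_{ii}$ is positive semidefinite. Hence, by (10), every line satisfies $\sum_{i\in S}\langle B_{ii},D_S\rangle\ge-k$.

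Suppose that $S$ is not bad. Then $|\langle B_{ij},D_S\rangle|\le\eta\sqrt N/\kappa$ for distinct $i,j\in S$. If $x$ is centered Gaussian with covariance $D_S$, then $x^\top A_{ij}x$ has mean $\langle A_{ij},D_S\rangle$ and variance at most $2\|A_{ij}\|^2/r^2=O(1)$. So some $x$ satisfies
$$x^\top A_{ij}x=\langle A_{ij},D_S\rangle+O(1)\qquad\text{for all }i,j\in S.$$
Applying (9) and (10) to this principal submatrix gives
$$\sum_{i\in S}\langle B_{ii},D_S\rangle\ge\kappa(\sqrt2-2\eta)\sqrt N-O(1).$$
Summing over all lines, we obtain
$$\sum_i\langle B_{ii},\bar D_i\rangle\ge(1-\eta)p^2\kappa(\sqrt2-2\eta)\sqrt N-O(1).$$
By the Cauchy–Schwarz inequality and (11),
$$\|B\|^2\ge\Big(\frac{(1-\eta)^2(\sqrt2-2\eta)^2}{1+\eta}\cdot\frac{k-1}k-o(1)\Big)LN^2.$$
This is the required bound when $k$ is large and $\eta$ is small. $\square$

**Theorem 3.5.** *For every fixed even $m\ge4$,*
$$\ln\gamma(\mathrm{SP})\le-\big((m-1)E_{m-2}^2-o(1)\big)V_n .$$
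*This bound holds even for the class of tensors all of whose Jacobian matrices are $P_0$ matrices.*

**Proof.** By Lemma 2.2(ii), it is enough to treat the larger class.

Let $m\ge6$. For each $i$, the form $J_{\mathcal G}(x)_{ii}$ must be nonnegative on $x_i=0$. This event involves only entries with first index $i$, so the $n$ events are independent. Apply Theorem 3.2 in order $m-2$ and dimension $n-1$. The logarithm of their joint probability is
$$-n\,(E_{m-2}^2+o(1))\frac{(n-1)^{m/2}}{2(m-3)!!}=-\big((m-1)E_{m-2}^2+o(1)\big)V_n .$$

Let $m=4$. Take $\varepsilon$ and $L$ as in Lemma 3.4, and choose $\lfloor n/L\rfloor$ disjoint subsets of $[n]$ of size $L$. If $\Gamma$ is one of them, $i,j\in\Gamma$, and $x$ vanishes on $\Gamma$, then
$$J_{\mathcal G}(x)_{ij}=\sum_{a,b\notin\Gamma}(g_{ijab}+g_{iajb}+g_{iabj})x_ax_b=\sqrt3\,x^\top Q_{ij}x .$$
Here the $Q_{ij}$ are as in Lemma 3.4, with $N=n-L$. Different subsets involve disjoint sets of entries. Hence the logarithm of the probability is at most $-(1-\varepsilon-o(1))n^3$. Since $3E_2^2V_n=n^3$ and $\varepsilon$ is arbitrary, the result follows. $\square$

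### 3.3. A lower bound for strong $P$ tensors

The tensor $\mathcal G+t\sqrt n\,\mathcal U$ becomes strictly positive definite near $t=\lambda_n$. We show that it becomes a strong $P$ tensor strictly earlier. A failure close to $\lambda_n$ would give an approximate solution of about $3n$ equations in $2n$ unknowns.

**Theorem 3.6.** *For every fixed even $m\ge4$ there is $c_0\in(0,1)$ such that $\mathcal G+(\lambda_n-c_0)\sqrt n\,\mathcal U\in\mathrm{SP}\cap\mathrm{PD}$ with high probability. Consequently,*
$$\ln\gamma(\mathrm{SP}\cap\mathrm{PD})\ge-\big((\lambda_n-c_0)^2+o(1)\big)V_n .$$

**Proof.** By (8), there is $\sigma>0$ with $\lambda_n\ge E_m+3\sigma$ for large $n$. Let $c_0=\delta^2\le\sigma$, where $\delta>0$ will be chosen small. The constants $C$ below do not depend on $\delta$. Put
$$\mathcal A=\mathcal G+(\lambda_n-\delta^2)\sqrt n\,\mathcal U,\qquad f(x,h)=h^\top J_{\mathcal A}(x)h+2\delta^2\sqrt n\,h^\top J_{\mathcal U}(x)h .$$
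With high probability,
$$\|\mathcal G\|_{\rm sp}\le2m\sqrt n,\qquad \min_{x\in\mathbb S}\mathcal Ax^m\ge\sigma\sqrt n,\qquad f\ge0\ \text{ on }\mathbb R^{2n}. \tag{12}$$
The last assertion follows from the definition of $\lambda_n$, concentration and homogeneity. Under (12), $\mathcal A\in\mathrm{PD}$. Also, the maps $f$, $\nabla f$ and $(x,h)\mapsto J_{\mathcal A}(x)h$ are $C\sqrt n$-Lipschitz on $\|x\|,\|h\|\le2$.

*Consequences of a failure.* Suppose that (12) holds and $\mathcal A\notin\mathrm{SP}$. By Lemma 2.2(ii), there are $x,h\in\mathbb S$ such that $y=n^{-1/2}J_{\mathcal A}(x)h$ satisfies $h_iy_i\le0$ for all $i$. Since $f\ge0$,
$$f(x,h)\le2m\delta^2\sqrt n,\qquad \sum_i|h_iy_i|\le2m\delta^2 .$$
A step of length $\delta$ against the gradient gives
$$0\le f(x,h)-\delta\|\nabla f(x,h)\|+C\delta^2\sqrt n,$$
so $\|\nabla f(x,h)\|\le C\delta\sqrt n$. Moreover, $f(x,\pm x)\ge\sigma\sqrt n$. Hence $\|h\pm x\|\ge1/C$ when $\delta$ is small.

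Let $\Gamma=\{i:|h_i|\ge|y_i|\}$. Both $\|y_\Gamma\|^2$ and $\|h_{[n]\setminus\Gamma}\|^2$ are at most $2m\delta^2$. In particular, $\Gamma\neq\emptyset$. Fix in advance a $\delta$-net of the unit sphere of each coordinate subspace. Move $x$ to the net of $\mathbb S$, and move $h$ to the net for $\mathbb R^\Gamma$. Both moves have length at most $C\delta$. The new pair, still denoted by $(x,h)$, satisfies $1-(x^\top h)^2\ge1/C$ and
$$\|\nabla f(x,h)\|+\|(J_{\mathcal A}(x)h)_\Gamma\|\le C\delta\sqrt n. \tag{13}$$

*The probability of (13).* Fix a triple $(\Gamma,x,h)$ with $1-(x^\top h)^2\ge1/C$. Write $h=\alpha x+\sqrt{1-\alpha^2}\,v$, where $v\in\mathbb S$ and $v\perp x$. For $e\in\Lambda:=\{x,h\}^\perp$, let $w_2(e)$ be the sum of all tensor products with one factor $e$, one factor $v$ and $m-3$ factors $x$. Define
$$\xi_1(e)=\langle\mathcal G,e\otimes w(x,h)\rangle,\quad \xi_2(e)=\langle\mathcal G,h\otimes w(x,e)\rangle,\quad \xi_3(e)=\langle\mathcal G,h\otimes w_2(e)\rangle .$$
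As $e$ runs through an orthonormal basis of $\Lambda$, the tensors paired with $\mathcal G$ are mutually orthogonal and have norm at least one. So these variables are independent Gaussians of variance at least one.

The contributions of $\mathcal U$ to $J_{\mathcal A}(x)h$, $\nabla_hf$ and $\nabla_xf$ lie in the span of $x$ and $h$. Therefore
$$\begin{aligned}
e^\top J_{\mathcal A}(x)h&=\xi_1(e),\\
e^\top\nabla_hf&=\xi_1(e)+\xi_2(e),\\
e^\top\nabla_xf&=(m-2)\alpha\,\xi_2(e)+\sqrt{1-\alpha^2}\,\xi_3(e).
\end{aligned}$$
Choose the basis so that it contains a basis of $\Lambda\cap\mathbb R^\Gamma$, whose dimension is at least $|\Gamma|-2$. Use the first equation for that part of the basis, and the other two for the whole basis. This gives a Gaussian vector of dimension $k\ge2n+|\Gamma|-6$.

By the triangular form of the equations, its density is at most $C^k$. Under (13), it lies in a ball of radius $C\delta\sqrt n$, whose volume is at most $(C\delta)^k$. For small $\delta$, the probability of (13) is thus at most $(C\delta)^{2n+|\Gamma|-6}$.

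A union bound over all triples gives
$$\sum_{\Gamma}(3/\delta)^{n+|\Gamma|}(C\delta)^{2n+|\Gamma|-6}\le C^n\delta^{n-6}.$$
This tends to zero when $\delta$ is small enough, which proves the first assertion. The second follows from Theorem 2.3(ii) and (1). $\square$

### 3.4. Relationship among the three classes

We first estimate $\lambda_n$ for large orders.

**Lemma 3.7.** *As $m\to\infty$ through even values, $E_m^2\sim\ln m$ and $\limsup_n\lambda_n^2\le(1+o(1))\,m\ln m$.*

**Proof.** The equation in Theorem 2.4 forces $E_m\to\infty$. Its left side is then $(\frac12+o(1))E_m^2$, which gives the first assertion.

Put $d=m-1$. For unit $x,h$ we have $\|w(x,h)\|^2=d(1+(m-2)(x^\top h)^2)$. Hence every $T_2(z)/\sqrt d$ belongs to the following subset of the unit ball:
$$X=\big\{h\otimes\big(\alpha x^{\otimes d}+\alpha'd^{-1/2}w(x,v)\big):\ h,x,v\in\mathbb S,\ v\perp x,\ \alpha^2+\alpha'^2\le1\big\}.$$
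For orthonormal pairs $(x,v)$ and $(x',v')$,
$$d^{-1}\langle w(x,v),w(x',v')\rangle=(v^\top v')(x^\top x')^{d-1}+(d-1)(v^\top x')(x^\top v')(x^\top x')^{d-2}.$$
Here $|v^\top x'|$ and $|x^\top v'|$ are at most $\|x-x'\|$. Using $1-\prod t_j\le\sum(1-t_j)$ for $t_j\in[-1,1]$, we get
$$d^{-1}\|w(x,v)-w(x',v')\|^2\le\|v-v'\|^2+3d\|x-x'\|^2,\qquad \|x^{\otimes d}-x'^{\otimes d}\|^2\le d\|x-x'\|^2 .$$
So, for $\varepsilon\le1$, the set $X$ has an $\varepsilon$-net of size $N(\varepsilon)\le(C_0/\varepsilon)^{3n+2}d^{n/2}$. Here and below, $C_0$ denotes absolute constants.

For $0<\delta\le1/2$, the Gaussian maximal inequality and Dudley's chaining bound [6] give
$$\mathbb E\max_{\mathcal X\in X}\langle\mathcal G,\mathcal X\rangle\le\sqrt{2\ln N(\delta)}+C_0\int_0^\delta\sqrt{\ln N(\varepsilon)}\,d\varepsilon .$$
Consequently,
$$\limsup_n\lambda_n/\sqrt d\le\sqrt{\ln d+6\ln(C_0/\delta)}+C_0\delta\sqrt{\ln(d/\delta)} .$$
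Divide by $\sqrt{\ln d}$, let $m\to\infty$, and then let $\delta\to0$. $\square$

**Theorem 3.8.** *(i) For every fixed even $m\ge4$, the numbers $-\ln\gamma(\mathrm{SPD})$, $-\ln\gamma(\mathrm{SP})$ and $-\ln\gamma(\mathrm{PD})$ all have order $n^{m/2+1}$. Moreover, there is $c=c(m)>0$ such that, for all large $n$,*
$$\gamma(\mathrm{SPD})\le e^{-cV_n}\gamma(\mathrm{SP}\cap\mathrm{PD}),\qquad \gamma(\mathrm{SP})\le e^{-cV_n}\gamma(\mathrm{PD}).$$

*(ii) The lower and upper limits, as $n\to\infty$, of*
$$\frac{\ln\gamma(\mathrm{SP})}{m\ln\gamma(\mathrm{PD})}$$
*both tend to $1$ as $m\to\infty$ through even values.*

**Proof.** Theorems 3.5 and 3.6 give
$$(m-1)E_{m-2}^2-o(1)\le-\frac{\ln\gamma(\mathrm{SP})}{V_n}\le-\frac{\ln\gamma(\mathrm{SP}\cap\mathrm{PD})}{V_n}\le(\lambda_n-c_0)^2+o(1). \tag{14}$$
Compare this with Corollary 3.3. By (2), $(m-1)E_{m-2}^2>E_m^2$. By (8), $\lambda_n$ is bounded and $\lambda_n^2-(\lambda_n-c_0)^2\ge c_0$ for large $n$. This proves (i). Part (ii) follows from (14), Corollary 3.3 and Lemma 3.7. $\square$

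## 4. Numerical values

Table 1 lists approximate constants for the first three orders. They come from solving the scalar equation in Theorem 2.4, and no proof depends on them. The last two columns give coefficients of $n^{m/2+1}$.

**Table 1.** Constants in Corollary 3.3 and Theorem 3.5.

| $m$ | $n^{m/2+1}$ | $E_m$ | $-\ln\gamma(\mathrm{PD})$ | lower bound for $-\ln\gamma(\mathrm{SP})$ |
|---|---|---|---|---|
| 4 | $n^3$ | 1.79 | 0.536 | 1 |
| 6 | $n^4$ | 1.96 | 0.128 | 0.536 |
| 8 | $n^5$ | 2.06 | 0.020 | 0.128 |

For example, in order four and large dimension, the proportion of positive definite tensors that are strong $P$ tensors is at most $e^{-0.45n^3}$. This already follows from the bound $E_4^2\le3\ln3$, which is immediate from Theorem 2.4.

## 5. Conclusion

For fixed even order at least four and large dimension, the condition of Liu and Wang is a substantial weakening: all but a vanishing proportion of strong $P$ tensors fail to be strictly positive definite. It nevertheless covers only a vanishing proportion of the positive definite tensors, although for matrices it covers all of them.

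Two questions remain open. The first is to find the exact constant in (14) for fixed $m$; we have not shown that the limit exists. The second is whether $\gamma(\mathrm{SP}\setminus\mathrm{PD})/\gamma(\mathrm{SP})\to0$, which would mean that tensors like Example 3.2 of [13] are exceptional in high dimension.
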